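# Subspace Clustering with Irrelevant Features: A Cubic Threshold in the Deterministic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many irrelevant features subspace clustering can tolerate in the deterministic model when the subspace dimensions are unrestricted. Suppose the clean points are unit vectors with entries bounded by $\epsilon$, inradius at least $r$ and subspace incoherence at most $r/2$, where $r$ is below an absolute constant. An adversary inserts $D_1$ features. The guarantee stated by Qu and Xu for their robust Dantzig selector allows $D_1\epsilon^2$ of order $r^2$. We prove that exact subspace detection can be guaranteed up to order $r^3$ and no further. Below this threshold, a new polynomial-time method is exact. Above it, the minimax fraction of false connections in the worst column has order $\min\{1,D_1\epsilon^2/r^2\}$, and the robust Dantzig selector attains this rate. A variant of our example satisfies the hypotheses of Qu and Xu's deterministic theorem, with their definition of incoherence. That theorem is therefore incorrect, and changing the algorithm or the constants cannot repair it.

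## 1 Introduction

High-dimensional data often lie on a union of subspaces. Sparse subspace clustering (SSC) [3] writes each point as a combination of the others with least $\ell_1$ norm, and uses the coefficients as a similarity graph. Soltanolkotabi and Candès [2] showed that this graph has no false connection whenever the *subspace incoherence* $u$ is smaller than the *inradius* $r$.

Qu and Xu [1] asked what happens when $D_1$ arbitrary rows are inserted into the data matrix. They combined the Dantzig selector with the trimmed inner product of Chen, Caramanis and Mannor [4]. Let $\epsilon$ bound the clean entries, and put
$$\delta=D_1\epsilon^2 .$$
For $u\le r/2$, their deterministic theorem asserts that there is no false connection when $\delta$ is a small multiple of $r^2$. We show that $r^2$ is the right scale for making false connections *rare*, while the right scale for *excluding* them is $r^3$.

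**Related work.** Other deterministic guarantees concern additive noise. Wang and Xu [5] allow noise of norm about $r(r-u')$, and Charles, Jalali and Willett [6] allow about $r-u'$. In each case $u'$ is an incoherence computed from a Lasso problem on the noisy data, so these are not conditions on the clean geometry alone. Wang, Wang and Singh analyze Lasso-SSC after dimension reduction [7], and give a noise pattern that defeats noisy SSC [8]. These results concern particular algorithms. We know of no earlier lower bound, valid for all algorithms, in the model of [1].

Our exact method finds sparse residuals through the ratio of their $\ell_1$ and $\ell_\infty$ norms, a device from Spielman, Wang and Wright [9] and Demanet and Hand [10]. Our analysis of the robust Dantzig selector is a comparison argument in the spirit of Rosenbaum and Tsybakov [11].

## 2 Problem Setup and Methods

### 2.1 Notation and model

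**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $X_A\in\mathbb R^{D\times N}$ | Clean matrix, with unit columns $x_1,\dots,x_N$ |
| $X$ | Observed matrix: $X_A$ with $D_1\ge1$ arbitrary rows inserted at unknown positions |
| $S_l$ | Span of cluster $l$ |
| $\mathcal P^l_{-i}$ | Convex hull of the points $\pm x_j$ with $j\ne i$ in cluster $l$ |
| $\mathrm{out}(c)$ | $\ell_1$ mass of a coefficient vector for $x_i$ outside the cluster of $x_i$ |
| $K,K_0$ | Absolute constants |

Norms without a subscript are Euclidean. The inradius of $\mathcal P^l_{-i}$ is measured inside $S_l$. By polarity, it is the reciprocal of the largest norm in the polar set
$$\{z\in S_l:\ |\langle z,x_j\rangle|\le1\text{ for all }j\ne i\text{ in cluster }l\}.$$
Following [2], the *dual point* $\nu_i$ is the shortest maximizer of $\langle z,x_i\rangle$ over this set. The *incoherence* is the maximum of $|\langle\nu_i,x_j\rangle|/\|\nu_i\|$ over $i,j$ in different clusters.

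**Definition 1.** Let $0\le u<r\le1$. Clean data are *$(r,u,\epsilon)$-regular* if every inradius is at least $r$, the incoherence is at most $u$, and all entries of $X_A$ have modulus at most $\epsilon$.

An algorithm sees $X$ and returns a matrix $C=[c_1,\dots,c_N]$ with zero diagonal. We measure its error by a worst-column version of the relative violation of [5].

**Definition 2.** Let $\mathrm{Viol}(C)=\max_i \mathrm{out}(c_i)/\|c_i\|_1$, where a zero column counts as $1$. The *subspace detection property* is $\mathrm{Viol}(C)=0$. The *minimax violation* is
$$V(r,u,\epsilon,D_1)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\,\mathrm{Viol}(C).$$
The supremum is over regular data of all sizes and dimensions, and over all insertions of $D_1$ rows. Algorithms may be randomized, may take unlimited time, and know $r,u,\epsilon,D_1$.

### 2.2 Methods

**Robust Dantzig selector [1].** The robust inner product of two vectors is the sum of their coordinatewise products after the $D_1$ products of largest modulus are discarded. Fix $i$. Let $\hat\Sigma$ hold the robust inner products among the other columns of $X$, and let $\hat\gamma$ hold their robust inner products with column $i$. The selector solves
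$$\min_c\ \|c\|_1+\lambda\|\hat\Sigma c-\hat\gamma\|_\infty .$$

**Residual peeling.** Our exact method needs only $D_1$. Fix $i$, and start with the set $R$ of all rows. Write $\phi(c)$ for column $i$ of $X$ minus $Xc$, restricted to $R$.

1. Solve
$$\min\|c\|_1\quad\text{subject to}\quad c(i)=0,\quad\|\phi(c)\|_1\le D_1\|\phi(c)\|_\infty .\tag{1}$$
2. If $\phi(c)=0$, return $c$. Otherwise delete from $R$ a row where $|\phi(c)|$ is largest, and repeat.

The feasible set of (1) is the union over rows $k$ and signs of the polyhedra $\|\phi(c)\|_1\le\pm D_1\phi_k(c)$. Thus step 1 consists of $2|R|$ linear programs.

## 3 Main Results

### 3.1 The threshold

**Theorem 1 (lower bound).** *There is an absolute constant $K$ such that, for all $r\le1/K$, $D_1\ge1$ and $\epsilon>0$ with $\delta\ge Kr^3$,*
$$V(r,0,\epsilon,D_1)\ \ge\ \frac1K\min\Big\{1,\frac{\delta}{r^2}\Big\}.$$
*The hard instances have $N=O(r^{-2})$ and, if $\delta\le1$, $D=O(\epsilon^{-2})$.*

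**Theorem 2 (upper bounds).** *Let the clean data be $(r,u,\epsilon)$-regular.*

*(a) If $\delta<r^2(r-u)/3$, residual peeling deletes only irrelevant rows and stops within $D_1+1$ rounds. Its output is an optimal solution of SSC on $X_A$ and has the subspace detection property.*

*(b) Every solution of the robust Dantzig selector with $\lambda=2/r^2$ satisfies*
$$\mathrm{Viol}(C)\le \frac{28\,\delta}{r(r-u)}.$$

Together, for $u\le r/2$ and $r\le1/K$,
$$V=0\quad\text{if }\delta<r^3/6,\qquad\quad V=\Theta\big(\min\{1,\delta/r^2\}\big)\quad\text{if }\delta\ge Kr^3 .$$

**Remark 1.** The lower bound holds at incoherence zero, and it includes the case of a single irrelevant feature. As $\delta$ crosses a constant-factor window around $r^3$, the minimax violation rises from zero to order $r$.

**Remark 2.** At $\delta=Kr^3\le 1$, the largest subspace in our example has dimension $d\asymp r^{-2}$, and $\epsilon\asymp D^{-1/2}$. Up to logarithms, these are the parameter values of the fully random model in [1]. At these values, regularity guarantees exact detection for order $D/d^{3/2}$ irrelevant features, as opposed to $D/d$.

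### 3.2 The incoherence of Qu and Xu

In [1], dual points come from an *oracle problem* on the corrupted data. Restrict $\hat\Sigma$ and $\hat\gamma$ to the cluster $l$ of $x_i$, and solve
$$\max\ \langle\xi,\hat\gamma_l\rangle\quad\text{subject to}\quad\|\xi\|_1=\lambda,\quad\|\hat\Sigma_{l,l}\,\xi\|_\infty\le1 .\tag{2}$$
The vector $\sum_j\xi_jx_j$ then takes the place of $\nu_i$. The argument of [1] accepts any optimal $\xi$. We break ties by taking the shortest such vector, as in [2], and call the resulting quantity the *oracle incoherence*.

Write $r_l$ for the inradius and $\hat u_l$ for the oracle incoherence of cluster $l$. Theorem 1 of [1], as derived in Section 1 of its supplement and with both entry bounds set to $\epsilon$, asserts the subspace detection property when
$$\frac1{r_l^2-2\delta-4r_l\delta}<\lambda<\frac{r_l-\hat u_l}{2\delta(r_l+\hat u_l)}\quad\text{for all }l.\tag{3}$$

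**Theorem 3.** *For every $\beta\in(0,1)$ and $D_1\ge1$, there are $r,\epsilon$ with $\delta\le\beta r^2$ and a finite family of instances with the same observed matrix, such that:*

*(i) each instance is $(r,0,\epsilon)$-regular and has oracle incoherence at most $\beta r$ at $\lambda=2/r^2$;*

*(ii) no matrix $C$ has the subspace detection property in all of them.*

**Remark 3.** If $\beta<1/12$, the left side of (3) is positive and at most $1/(r^2-6\delta)<2/r^2$. The right side is at least $1/(6\delta)>2/r^2$. So (3) holds in every instance, yet any output fails in one of them.

The gap in [1] lies in the dual certificate. Lemma 1 of the supplement needs it to be supported on rows where the residual of the *full* problem is largest. The certificate is built on rows where the *oracle* residual is largest, and the residuals on rows of other clusters are not checked.

## 4 Roadmap of the Proof

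We build one matrix with $n+1$ special blocks of rows. Declaring any one block irrelevant gives a regular instance, which we call a *scenario*. One point is distinguished, and every other point lies outside its cluster in some scenario. This forces a violation of at least $1/(n+1)$.

Each block contributes $O(\tau^2)$ to a squared column norm, so $\delta\asymp\tau^2$. The dual point of the distinguished point draws on all $n$ surviving blocks, in a direction where the cluster has width about $\tau\sqrt n$. We arrange for the inradius to be at least of order $\min\{\tau\sqrt n,1/n\}$. Taking $n\asymp1/r$ and $\tau^2\asymp r^2/n$ gives the cubic threshold.

## 5 Proof of Theorem 1

### 5.1 Construction of the data

Let $n\ge4$ be a power of two, let $0<n\tau^2\le1/64$, and put $\eta=1/(n-1)$. Let $I=\{0,\dots,n\}$ and $J=\{(k,t)\in I^2:k\ne t\}$. For $s\in I$, define $w^s,y^s\in\mathbb R^J$ by

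| | $k=s$ | $t=s$ | otherwise |
|---|---|---|---|
| $w^s_{kt}$ | $0$ | $1$ | $\eta$ |
| $y^s_{kt}$ | $\eta-1$ | $-\eta$ | $\eta$ |

The entries of $w^s$ sum to $2n$, and $\sum_sw^s_j=2$ for each $j\in J$. Let $B\subset\mathbb R^J$ be the orthogonal complement of all the $w^s$.

Each $y^s$ lies in $B$. Indeed, $\langle y^s,w^s\rangle=-\eta n+\eta^2n(n-1)=0$. For $s'\ne s$, the vector $w^{s'}$ has total weights $2$, $1$ and $2n-3$ on the three classes in the table, so
$$\langle y^s,w^{s'}\rangle=2(\eta-1)-\eta+(2n-3)\eta=0 .$$
Also $\sum_sy^s=0$ and $\|y^s\|^2=n\sigma$, where $\sigma=1-\eta+2\eta^2\in[7/8,1]$. By symmetry, $\langle y^s,y^k\rangle=-\sigma$ for $k\ne s$.

Let $b_j$ be one half of the projection onto $B$ of the $j$th basis vector of $\mathbb R^J$. Then $\sum_jw^s_jb_j=0$, and $\langle2y,b_j\rangle=y_j$ for $y\in B$.

Let $(e_t)$ be the standard basis of $\mathbb R^I$, and put $\mathbf 1=\sum_te_t$ and $\mathbf 1_s=\mathbf 1-e_s$. The map $\pi_s$ sets the $e_s$ coordinate to zero. All direct sums below are orthogonal.

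**Core vectors.** These lie in $B\oplus\mathbb R^I$ and are of two kinds. The first kind is
$$p_{kt}=b_{kt}+\tau(\mathbf 1-2e_t),\qquad(k,t)\in J .$$
The sum $\sum_kw^s_{kt}$ equals $n$ for $t=s$ and $1$ otherwise. Hence
$$\sum_{j\in J}w^s_jp_j=2(n-1)\tau\,\mathbf 1_s .\tag{4}$$

The second kind, the *fillers*, serve to enlarge the inradius. Put
$$\mu=\frac2{1-\eta},\qquad\kappa=\frac\mu\eta-2,\qquad g_{st}=b_{st}+\kappa\tau e_t .$$
Then $\mu\le3$, $2\le\eta\kappa\le7/3$ and $\kappa\le3n$. For each $s$, index the columns of a Sylvester–Hadamard matrix of order $n$ by $I\setminus\{s\}$. For each nonconstant row $\chi$, so that $\sum_t\chi_t=0$, define
$$f_{s,\chi,\pm}=\frac1{4n}\Big[\sum_{t\ne s}\chi_t(g_{st}-\mu b_{ts})\ \pm\ \kappa\Big(\frac{\eta}{2\sigma}y^s+\tau e_s\Big)\Big].$$

The $B$-component of a filler has norm at most $\sqrt{10}/(8\sqrt n)+\eta\kappa/(8\sqrt{n\sigma})<1/2$. Thus every core vector has a $B$-component of norm at most $1/2$. Moreover, its $n+1$ coordinates in $\mathbb R^I$ all have the same modulus, which is at most $\tau$.

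**Points.** Let $h$ be a new unit vector. Each core vector $z$ gives two *anchors* $q=z\pm h/2$. The norm $\|\pi_sq\|$ does not depend on $s$, and
$$\rho_q:=(1-\|\pi_sq\|^2)^{1/2}\ge1/2 .$$
Give each anchor its own copy $W_q$ of the zero-sum subspace of $\mathbb R^7$. Let $\alpha_{ij}\in W_q$ have entry $1/\sqrt2$ at $i$, entry $-1/\sqrt2$ at $j$, and zeros elsewhere.

The Paley tournament on $\mathbb Z_7$ has an arc $i\to j$ when $j-i\in\{1,2,4\}$. The *gadget* of $q$ consists of the 21 points
$$\bar x_{ij}=q+\rho_q\alpha_{ij},\qquad i\to j .$$
The arcs split into seven directed triangles $i\to i+1\to i+3\to i$. The three points of each triangle have average $q$.

The distinguished point is
$$\bar x_*=\rho_*h+4\tau(1-1/n)\mathbf 1,$$
where $\rho_*\in[\sqrt3/2,1]$ is chosen so that $\|\pi_s\bar x_*\|=1$. By (4),
$$\pi_s\bar x_*=\sum_{j\in J}\frac{w^s_j}{2n}\Big[(2+\rho_*)(p_j+h/2)+(2-\rho_*)(p_j-h/2)\Big].\tag{5}$$

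**Scenarios.** In scenario $s$, the clean points are the unit vectors $\pi_s\bar x$, where $\bar x$ runs over $\bar x_*$ and all gadget points. The vectors $p_{kt}$ with $k\ne s$ and the fillers $f_{s,\chi,\pm}$ are *active*, as are their anchors and gadgets. The *main cluster* consists of the distinguished point and all active gadgets. Each inactive gadget is a cluster of its own.

### 5.2 Bounding the inradius

Fix $s$, and let $F=\mathrm{span}\{\pi_sp_{kt}:k\ne s\}$.

**Lemma 1.** *The space $F$ contains $\mathbf 1_s$, $y^s$ and every $\pi_sf_{s,\chi,\pm}$. Suppose $z\in F$ satisfies $|\langle z,p_j\rangle|\le1$ for all active $p_j$. Write $z=z_0+z'$ with $z_0\in\mathbb R\mathbf 1_s$ and $z'\perp\mathbf 1_s$. Then:*

*(i) $\|z_0\|\le4/(3\tau\sqrt n)$, and $\|z'\|$ is bounded by a function of $n$ alone;*

*(ii) if also $|\langle z,f\rangle|\le1$ for all active fillers $f$, then $\|z'\|=O(n)$.*

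*Proof.* By (4), $\mathbf 1_s\in F$. Define $\tilde p_{kt}=\pi_sp_{kt}$ for $k\ne s$, and
$$\tilde p_{st}=g_{st}=\pi_sp_{st}-\tau\mathbf 1_s+(\kappa+2)\tau e_t .$$
We claim that
$$\sum_jw^t_j\tilde p_j\in\mathbb R\mathbf 1_s\qquad\text{for every }t\in I.\tag{6}$$
For $t=s$ this is (4). For $t\ne s$, identity (4) shows that, modulo $\mathbf 1_s$, the sum equals
$$-2(n-1)\tau e_t+(1-\eta)(\kappa+2)\tau e_t=0 .$$

The matrix $Q=(w^t_{st'})_{t,t'\ne s}$ has diagonal entries $1$ and off-diagonal entries $\eta$, so it is invertible. Hence (6) gives $g_{st}\in F$ for all $t\ne s$. Next, $b_{ts}=\pi_sp_{ts}-\tau\mathbf 1_s\in F$. By symmetry, $\sum_jy^s_j\tilde p_j$ equals $y^s/2$ plus a multiple of $\mathbf 1_s$, so $y^s\in F$. It follows that $\pi_sf_{s,\chi,\pm}\in F$.

By (4), $|\langle z,\mathbf 1_s\rangle|\le n\eta/\tau\le4/(3\tau)$. This gives the bound on $\|z_0\|$, and also $|\langle z_0,p_j\rangle|\le4/3$.

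Put $\zeta_j=\langle z',\tilde p_j\rangle$. Then $|\zeta_{kt}|\le3$ for $k\ne s$, and $\zeta\in B$ by (6). The vectors $2\zeta$ and $z'$ have the same inner products with the vectors spanning $F$. So $z'$ is the projection of $2\zeta$ onto $F$, and
$$\|z'\|^2\le4\|\zeta\|^2\le36n^2+4\sum_{t\ne s}\zeta_{st}^2 .\tag{7}$$
Since $\zeta\in B$ and $Q$ is invertible, the $\zeta_{st}$ are linear functions of the other entries, with coefficients depending only on $n$. This proves (i).

For (ii), add and subtract the constraints for $f_{s,\chi,+}$ and $f_{s,\chi,-}$. Using $\sum_t\chi_t=0$, $\langle z',b_{ts}\rangle=\zeta_{ts}$ and $\eta\kappa\ge2\sigma$, we obtain
$$\Big|\sum_t\chi_t(\zeta_{st}-\mu\zeta_{ts})\Big|\le4n,\qquad|\langle z,y^s\rangle|\le4n .$$
The first inequality gives $|\sum_t\chi_t\zeta_{st}|\le13n$.

Since $\sum_tw^t$ is a constant vector, $\sum_j\zeta_j=0$. As $y^s\in F$ and $y^s\perp\mathbf 1_s$,
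$$\tfrac12\langle z,y^s\rangle=\langle\zeta,y^s\rangle=-\sum_t\zeta_{st}-2\eta\sum_k\zeta_{ks}.$$
Hence $|\sum_t\zeta_{st}|\le2n+8$. All $n$ Hadamard coefficients of $(\zeta_{st})_t$ are therefore at most $13n$ in modulus. Parseval's identity gives $\sum_t\zeta_{st}^2\le(13n)^2$, and (7) finishes the proof. ∎

**Lemma 2.** *There is an absolute constant $K_0\ge1$ such that, in every scenario, every inradius is at least*
$$\frac{1}{K_0\,\big(n+1/(\tau\sqrt n)\big)} .$$

*Proof.* Omit one point from a cluster, and let $z$ lie in the polar set of the rest. Each gadget of the cluster retains a directed triangle, so $|\langle z,q\rangle|\le1$ for its anchor. It follows that $|\langle z,\alpha_{ij}\rangle|\le4$ on the retained arcs. These arcs connect $\mathbb Z_7$, so the $W_q$-component of $z$ has norm $O(1)$.

An inactive gadget spans $\mathbb R\pi_sq\oplus W_q$, and $\|\pi_sq\|\ge1/2$. In that case $\|z\|=O(1)$.

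The main cluster spans $\mathbb Rh\oplus F\oplus\bigoplus_qW_q$, where $q$ runs over $O(n^2)$ active anchors. The two anchors of each active core vector show that $|\langle z,h\rangle|\le2$, and that the $F$-component of $z$ satisfies all hypotheses of Lemma 1. Adding up the components gives $\|z\|=O(n+1/(\tau\sqrt n))$. ∎

### 5.3 Construction of the dual points

We use the following criterion. Suppose that $x=\sum_jc(j)x_j$ is a representation by other points of the cluster, and that $\nu$ lies in the polar set. Suppose also that $\langle\nu,x_j\rangle=\mathrm{sgn}\,c(j)$ on the support of $c$, and that $\nu$ is in the span of these $x_j$. Then $\nu$ is the dual point of $x$. Indeed, $\nu$ attains the upper bound $\|c\|_1$. Every maximizer must then have the same inner products with the support, so it projects onto their span as $\nu$.

**Lemma 3.** *In every scenario the incoherence is zero.*

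*Proof.* First take a gadget point $\bar x_{ij}$. For reversed arcs, use the convention $\bar x_{ji}=-\bar x_{ij}$. Let $k=i+4(j-i)$ and $m=i+3(j-i)$. Then $i\to k\to j$ and $j\to m\to i$, so
$$\bar x_{ik}+\bar x_{kj}=2q+\rho_q\alpha_{ij},\qquad\bar x_{im}+\bar x_{mj}=-2q+\rho_q\alpha_{ij}.$$
Consequently
$$\bar x_{ij}=\tfrac34(\bar x_{ik}+\bar x_{kj})+\tfrac14(\bar x_{im}+\bar x_{mj}).\tag{8}$$
Put
$$\nu=\frac2{\rho_q}\alpha_{ij}=\rho_q^{-2}(\bar x_{ik}+\bar x_{kj}+\bar x_{im}+\bar x_{mj}).\tag{9}$$
This vector has inner product $1$ with the four points on the right of (8). Its inner products with the remaining points of the gadget, other than $\bar x_{ij}$, lie in $\{0,\pm1\}$. It is orthogonal to every point outside the gadget. These facts persist after applying $\pi_s$, so $\nu$ is the dual point.

For the distinguished point, put
$$v^s=2y^s+(\eta/\tau)\mathbf 1_s\in F .$$
From the table,
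$$\langle v^s,p_{kt}\rangle=y^s_{kt}+\eta\big(n-2\cdot\mathbb 1[t\ne s]\big)=\mathbb 1[k\ne s].\tag{10}$$

Now consider a filler $f_{s,\chi,\pm}$. For $k\ne s$,
$$\langle v^k,g_{st}\rangle=\eta+\eta\kappa-\mu\,\mathbb 1[t=k],\qquad\langle v^k,b_{ts}\rangle=\eta-\mathbb 1[t=k].$$
Thus $\langle v^k,g_{st}-\mu b_{ts}\rangle$ does not depend on $t$. The same holds for $k=s$ by symmetry. So the sum over $t$ in the filler is orthogonal to every $v^k$. The remaining vector $\frac\eta{2\sigma}y^s+\tau e_s$ has inner product $-\eta+\eta=0$ with $v^k$ for $k\ne s$, and $\eta n$ with $v^s$. Therefore
$$\langle v^k,f_{s,\chi,\pm}\rangle=\pm\frac{\eta\kappa}4\,\mathbb 1[k=s].\tag{11}$$

By (10) and (11), $v^s$ lies in the polar set for the distinguished point in scenario $s$, and is orthogonal to all inactive gadgets. In (5), replace each anchor by the average of its 21 points, and apply $\pi_s$. This represents $\pi_s\bar x_*$ with positive coefficients on all gadgets of the active $p_j$. The vector $v^s$ has inner product $1$ with each of these points and lies in their span. Hence it is the dual point. ∎

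### 5.4 Bounding the entries

We choose coordinates by an isometry that does not depend on the scenario. Send $e_t$ to a block $T_t$ of $D_1$ coordinates, each equal to $1/\sqrt{D_1}$. The remaining components lie in $\mathbb Rh\oplus\mathbb R^J\oplus\bigoplus_q\mathbb R^7$, which has dimension $O(n^2)$. Pad them with zeros to a power of two $D'$, and apply the orthogonal Hadamard transform.

Let $X$ have the images of the points $\bar x$ as its columns. Scenario $s$ is obtained from $X$ by deleting the $D_1$ rows of $T_s$.

Entries in the blocks are at most $4\tau/\sqrt{D_1}$ in modulus. The other entries are $O(1/\sqrt{D'})$, because before the transform the remaining components have $\ell_1$ norm $O(1)$. Since $\|y^s\|_1=2n$, it suffices to check this for $b_j$.

The Gram matrix of the $w^s$ is $\gamma\,\mathrm{Id}$ plus a nonnegative constant matrix, where
$$\gamma=\tfrac12\|w^0-w^1\|^2\ge(n-1)(1-\eta)^2\ge n/3 .$$
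Its inverse therefore has $\ell_1$ operator norm at most $6/n$. Since $\|w^s\|_1=2n$ and $\sum_sw^s_j=2$, the projection of a basis vector onto $B^\perp$ has $\ell_1$ norm at most $24$. So $\|b_j\|_1\le13$.

Thus, if $16\tau^2\le\delta$, some $D'=O(n^2+\epsilon^{-2})$ makes all entries at most $\epsilon$.

### 5.5 The number of irrelevant features

Let $K=256K_0^3$. Take $n$ to be the least power of two that is at least $\max\{4,\,64K_0^2r^2/\delta\}$, and take $\tau=2K_0r/\sqrt n$. From $r\le1/K$ and $\delta\ge Kr^3$ we get
$$16\tau^2\le\delta,\qquad n\tau^2\le\frac1{64},\qquad n\le\max\Big\{4,\frac{128K_0^2r^2}\delta\Big\}\le\frac1{2K_0r}.$$
By Lemmas 2 and 3 and Section 5.4, all $n+1$ scenarios are $(r,0,\epsilon)$-regular.

Every gadget is inactive in at least one scenario. Looking at the column of the distinguished point, we see that for any $C$ the violations in the $n+1$ scenarios sum to at least $1$. The algorithm receives the same input in all of them. So in some scenario
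$$\mathbb E\,\mathrm{Viol}(C)\ge\frac1{n+1}\ge\frac1K\min\Big\{1,\frac\delta{r^2}\Big\}.$$

Finally, $N=O(n^2)=O(r^{-2})$. If $\delta\le1$, the bounds on $n$ give $n^2\delta=O(1)$, and hence $D=D'+nD_1=O(\epsilon^{-2})$. ∎

## 6 Proof of Theorem 2

Fix a point $x_i$ in cluster $l$, and put $\nu=\nu_i$ and $\Gamma=1-u/r$. Let $c^*$ be a representation of $x_i$ of least $\ell_1$ norm by the other points of its cluster. By linear programming duality, $a:=\|c^*\|_1=\langle\nu,x_i\rangle$. Since the columns are unit vectors, $a\ge1$.

By the inradius assumption, each $z\in S_l$ is a combination of the other points of the cluster whose coefficients have $\ell_1$ norm at most $\|z\|/r$. Hence
$$\|z\|_\infty\le\epsilon\|z\|/r\qquad(z\in S_l).\tag{12}$$
By polarity, $\|\nu\|\le1/r$. So $\nu=\sum_{j\ne i}\xi_jx_j$ with $\|\xi\|_1\le1/r^2$, and $|\langle\nu,x_j\rangle|\le u/r$ outside the cluster.

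For any $c$ with $c(i)=0$, let $\psi=x_i-X_Ac$ be the clean residual. Taking its inner product with $\nu$ gives
$$a+\Gamma\,\mathrm{out}(c)\le\|c\|_1+\langle\nu,\psi\rangle .\tag{13}$$

### 6.1 Residual peeling

The next lemma says that a cheap representation cannot leave a clean residual concentrated on few rows.

**Lemma 4.** *If $\|c\|_1\le a$, then $\|\psi\|_\infty\le\dfrac{3\epsilon^2}{r^2(r-u)}\|\psi\|_1$.*

*Proof.* By (12) and (13), $\mathrm{out}(c)\le\epsilon\|\psi\|_1/(r^2\Gamma)$. Let $o$ be the part of $X_Ac$ coming from other clusters. Then $\|o\|\le\mathrm{out}(c)$ and $\|o\|_\infty\le\epsilon\,\mathrm{out}(c)$.

The vector $z=\psi+o$ lies in $S_l$. By (12),
$$\|z\|^2=\langle z,\psi\rangle+\langle z,o\rangle\le\|z\|\Big(\frac\epsilon r\|\psi\|_1+\mathrm{out}(c)\Big).$$
Applying (12) once more,
$$\|\psi\|_\infty\le\frac\epsilon r\|z\|+\epsilon\,\mathrm{out}(c)\le\frac{\epsilon^2}{r^2}\|\psi\|_1+\frac{2\epsilon}r\mathrm{out}(c)\le\frac{3\epsilon^2}{r^3\Gamma}\|\psi\|_1 .\qquad∎$$

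Suppose $R$ still contains all true rows. Then $\phi(c^*)$ has at most $D_1$ nonzero entries, so $c^*$ is feasible in (1). The minimizer $c$ therefore has $\|c\|_1\le a$.

If $\phi(c)\ne0$ had a largest entry on a true row, Lemma 4 and the constraint in (1) would give
$$\|\phi(c)\|_\infty\le\frac{3\epsilon^2}{r^2(r-u)}\|\phi(c)\|_1\le\frac{3\delta}{r^2(r-u)}\|\phi(c)\|_\infty<\|\phi(c)\|_\infty .$$
So only irrelevant rows are deleted, and the method stops within $D_1+1$ rounds with $\psi=0$.

By (13), the output has $\mathrm{out}(c)=0$ and $\|c\|_1=a$. The same inequality shows that no exact representation of $x_i$ is cheaper. This proves (a).

### 6.2 The robust Dantzig selector

Each robust inner product is within $2\delta$ of the clean one; this is Lemma 2 in the supplement of [1]. Indeed, at most $D_1$ true products are discarded, and at most $D_1$ irrelevant ones are kept. If an irrelevant product is kept, then a true one was discarded, so the kept product has modulus at most $\epsilon^2$.

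Put $\theta=\delta/r^2$. We may assume $\theta\le1/28$, since otherwise (b) is trivial. Let $c$ be a solution, and put $L=\|c\|_1$ and $M=\|\hat\Sigma c-\hat\gamma\|_\infty/r^2$.

The residual of $c^*$ satisfies $\|\hat\Sigma c^*-\hat\gamma\|_\infty\le 2\delta(1+a)\le4\delta a$. Comparing objectives gives
$$L+2M\le(1+8\theta)a .\tag{14}$$
Also $\langle\nu,\psi\rangle\le r^{-2}\max_{j\ne i}|\langle x_j,\psi\rangle|\le M+2\theta(1+L)$. So (13) gives
$$a+\Gamma\,\mathrm{out}(c)\le L+M+2\theta(a+L).\tag{15}$$
Doubling (15) and substituting (14) yields $(1-12\theta)a\le(1+4\theta)L$. Hence $L\ge a/2>0$. Using (14) in (15) again,
$$\Gamma\,\mathrm{out}(c)\le10\theta a+2\theta L\le22\,\theta L .$$
Since $\theta/\Gamma=\delta/(r(r-u))$, this proves (b). ∎

## 7 Proof of Theorem 3

Use the construction of Section 5 without fillers. Fix a power of two $n\ge400/\beta$, and take $\tau$ small in terms of $n$ and $\beta$. Constants in $O_n(\cdot)$ depend only on $n$.

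Lemma 3 still applies. The proof of Lemma 2, with part (i) of Lemma 1, bounds all polar sets by $4/(3\tau\sqrt n)+O_n(1)$. So we may take $r=\tau\sqrt n/2$. Every gadget is inactive in some scenario, which proves (ii).

### 7.1 Computing the robust inner products

Modify the isometry of Section 5.4 as follows. Multiply the image of $h$ by $\sqrt{1-100\tau^2}$, and append to it $D_1$ new coordinates equal to $10\tau/\sqrt{D_1}$. The new rows are true in every scenario. Choose $D'$ so large that all entries in the Hadamard rows are below $\tau/\sqrt{D_1}$.

We may then take $\epsilon=10\tau/\sqrt{D_1}$, which gives $\delta=400r^2/n\le\beta r^2$.

In every column, the entries in the new rows are strictly the largest in modulus. Trimming therefore removes exactly these rows. The robust inner product of two observed points is the value of the positive definite bilinear form
$$[z,z']=\langle z,z'\rangle-100\tau^2\langle z,h\rangle\langle z',h\rangle .$$

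Fix a scenario $s$ and a point $\bar x_i$, and put $z=\sum_j\xi_j\bar x_j$, summed over the other points of its cluster. Problem (2) maximizes $[z,\bar x_i]$ subject to $|[z,\bar x_j]|\le1$ and $\|\xi\|_1=\lambda$. The oracle dual point is $\pi_sz$.

It suffices to find an optimum with $\|\xi\|_1\le\lambda$. Adding to $\xi$ a multiple of the difference of two directed triangles in one gadget, both avoiding $\bar x_i$, then gives equality without changing $z$.

### 7.2 Bounding the oracle incoherence

For a gadget point, take $z=\nu$ from (9), for which $\|\xi\|_1\le16\le\lambda$. It is feasible, and (8) shows that it is optimal. Every optimum has the same inner product with $\alpha_{ij}$, so this one is the shortest. It is orthogonal to all other clusters.

For the distinguished point, let $U$ be the span of the active gadget points before $\pi_s$ is applied. We first show that the active vectors $\pi_sp_j$ are linearly independent. Looking at $B$-components, any dependency among them lies in $\mathrm{span}\{w^t\}$. It vanishes on the pairs $(s,t')$, so by the invertibility of $Q$ it is a multiple of $w^s$. By (4) it is zero.

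It follows that $\pi_s$ is injective on $U$. It also follows that some $\omega\in F$ satisfies $\langle\omega,p_j\rangle=\langle e_s,p_j\rangle=\pm\tau$ for all active $p_j$. Thus
$$z=\pi_sz+\langle\omega,z\rangle e_s\qquad(z\in U).\tag{16}$$
By (4), $\omega\perp\mathbf 1_s$. Lemma 1(i), applied to $\omega/\tau$, now gives $\|\omega\|=O_n(\tau)$.

Define
$$\hat v=(\mathrm{Id}+\omega\omega^{\top})^{-1}v^s=v^s-\frac{\langle\omega,v^s\rangle}{1+\|\omega\|^2}\,\omega,\qquad\hat z=\hat v+\langle\omega,\hat v\rangle e_s\in U .$$
By (10) and (16), $[\hat z,\bar x_j]=1$ for every active gadget point. Since $\|\hat v\|\le\|v^s\|\le1/r$, the inradius bound and the injectivity of $\pi_s$ express $\hat z$ with $\|\xi\|_1\le1/r^2$. So $\hat z$ is feasible.

To prove optimality, write $\bar x_*=\pi_s\bar x_*+4\tau(1-1/n)e_s$. By (5), the first term is a combination of all active gadget points, with coefficients bounded below by a positive function of $n$.

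By (16), the orthogonal projection of the second term onto $U$ has norm at most $4\tau\|\omega\|=O_n(\tau^2)$. This projection is therefore a combination of the same points with coefficients of $\ell_1$ norm $O_n(\tau^2)/r=O_n(\tau)$.

Hence, for small $\tau$, the projection of $\bar x_*$ onto $U$ equals $\sum_jc(j)\bar x_j$ with every $c(j)>0$. Since $h\in U$, every feasible $z$ satisfies
$$[z,\bar x_*]=\sum_jc(j)[z,\bar x_j]\le\sum_jc(j).$$
Equality holds exactly when $z=\hat z$. So the oracle dual point is $\hat v$.

Finally, $\langle\omega,v^s\rangle=2\langle\omega,y^s\rangle=O_n(\tau)$, so $\|\hat v-v^s\|=O_n(\tau^2)$. The vector $v^s$ is orthogonal to all other clusters, and $\|\hat v\|\ge1$ for small $\tau$. The oracle incoherence is thus $O_n(\tau^2)$. This is at most $\beta r=\beta\tau\sqrt n/2$ once $\tau$ is small enough. ∎

## 8 Conclusion

For $u\le r/2$, small $r$ and unrestricted dimensions, exact subspace detection can be guaranteed for order $r^3/\epsilon^2$ irrelevant features and no more. Beyond that point, the robust Dantzig selector has the optimal order of worst-column violation.

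Three questions are not settled here. We do not know the sharp dependence on $r-u$ as $u$ approaches $r$. For randomized algorithms our lower bound is in expectation, so it leaves open exact detection with probability $1-O(\delta/r^2)$. Finally, our examples are worst-case and do not decide the fully random statement of [1], although its proof there relies on the deterministic theorem.
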